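\documentclass[onecolumn,nofootinbib,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Steady motion in a high-dimensional random landscape:\\ Threshold, caging, and intermittency of low-energy paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the lowest energy at which a system can move steadily through the landscape of a spherical spin glass, pure or mixed (finite mixtures, no external field). A motion is called steady if its two-time overlap converges, for large $N$, to a continuous function of the time difference whose spectrum is absolutely continuous apart from a plateau. Nothing is assumed on the rule generating the motion or on its time scale. We prove that the infimum of the energy over steady motions that decorrelate is the algorithmic threshold. In the pure $p$-spin model this is the threshold energy, and a memoryless motion attains it. At lower energies steady motions are caged, and we find the smallest possible plateau. The lower bounds come from an inequality for all sequences of a fixed number of configurations that decorrelate by small steps: their mean energy can be below threshold only if their overlaps are far from time-translation invariant. In the pure model we also show that any fixed number of sufficiently short jumps between stationary points below threshold leaves the system localized. We do not determine the barriers along general, intermittent paths.
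\end{abstract}

\maketitle

Mean-field glasses have two standard descriptions of slow dynamics. In the first, the system drifts continuously, and its two-time overlap is a deterministic function that is time-translation invariant in a suitable clock. This covers aging~\cite{CK} and driven steady states~\cite{CKLP,BBK,KD}. In the second, the system waits in deep minima and leaves them by rare jumps~\cite{Bouchaud,Rizzo}. The border between the two is usually placed at the threshold energy. The evidence comes from solving specific equations of motion, and it leaves a geometric question open. The landscape below threshold contains exponentially many minima and saddles, with strong local correlations~\cite{RBC,PRR}. Could a path exploit these correlations, and flow steadily below threshold for as long as one wishes?

Pacco, Rosso and Ros~\cite{PRR} examined the first two steps of such a path in the pure spherical $p$-spin model. They found that jumps between closest minima of equal energy are memoryless, whereas stationary points cluster around a deeper minimum, which makes a second jump easier than the first. Longer paths can have memory over many steps and on many time scales, and no calculation with a given number of points accounts for all of them.

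In this work we answer the question for steady motions with arbitrary memory, in pure and mixed models. If the overlap decays to zero, the energy cannot be lower than the algorithmic threshold $\epsilon_{\rm alg}$, and this bound is sharp. If the overlap decays to a plateau, we obtain the optimal energy as an explicit function of the plateau. The statements concern the landscape itself. They apply to trajectories that start in the ground state, last an exponentially long time, or are designed with full knowledge of the disorder. Thus $\epsilon_{\rm alg}$, originally a limit on efficient algorithms, is also the optimal energy of a single homogeneous curve.

The paper is organized as follows. Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:def} reviews earlier work and defines steadiness. Sec.~\ref{sec:results} states the results and explains the mechanism behind them. Sec.~\ref{sec:dyn} discusses activated dynamics, and Sec.~\ref{sec:concl} concludes. The Appendices contain the proofs.

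\section{The spherical $p$-spin model}\label{sec:model}

Fix a nonzero polynomial $\xi(q)=\sum_{p=2}^{P}c_p^2q^p$. The energy $\mathcal E({\bf s})$ is the centered Gaussian polynomial on $\mathbb R^N$ with
\begin{equation}
\E[\mathcal E({\bf s})\mathcal E({\bf s}')]=N\xi\big(q({\bf s},{\bf s}')\big),\qquad q({\bf s},{\bf s}')={\bf s}\cdot{\bf s}'/N ,
\end{equation}
and $\epsilon({\bf s})=\mathcal E({\bf s})/N$ is the energy density. Configurations lie on the sphere ${\bf s}^2=N$. We also allow points of the ball ${\bf s}^2\le N$, which represent local magnetizations. The pure model has $\xi(q)=q^p/2$ with $p\ge3$.

We write $\epsilon_{\rm gs}(q)$ for the limit of the minimal energy density on the sphere ${\bf s}^2=qN$, which exists by~\cite{ChenSen}, and $\epsilon_{\rm gs}=\epsilon_{\rm gs}(1)$. The algorithmic threshold is
\begin{equation}
\epsilon_{\rm alg}=-\A(1),\qquad \A(q)=\int_0^q\sqrt{\xi''(u)}\,du .
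\end{equation}
In the pure model it equals $\epsilon_{\rm th}=-\sqrt{2(p-1)/p}$, the energy below which most stationary points are minima~\cite{ABC}, and $\epsilon_{\rm gs}<\epsilon_{\rm th}$.

\section{Steady paths and their overlaps}\label{sec:def}

\subsection{Previous results: algorithms, dynamics and finite families of points}

The value $\epsilon_{\rm alg}$ is reached by Subag's Hessian descent~\cite{Subag} and by message passing~\cite{AMS}. Huang and Sellke proved that algorithms depending in a Lipschitz way on the disorder cannot do better~\cite{HS}. Their obstruction is a densely branching ultrametric tree of configurations. Related limits are known for Langevin dynamics on bounded time scales and for low-degree algorithms~\cite{SellkeL,SellkeD,HSwells}. All these results restrict how the configuration is produced, so they do not constrain a trajectory that has had time to equilibrate.

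On the physical side, the aging solutions computed in~\cite{Lang} never fall below $\epsilon_{\rm alg}$. Kent-Dobias~\cite{KD} found that very persistent random walkers in the pure model remain ergodic down to $\epsilon_{\rm th}$, and proposed that this reflects the connectivity of the level sets. Chains of nearby solutions, with and without memory, have been studied for the perceptron~\cite{Barbier}.

For a fixed number of configurations with prescribed overlaps, the free energy is given by a variational formula over matrix-valued paths~\cite{Ko,Chen}. Our problem is to optimize its zero-temperature limit over all stationary overlap matrices of all sizes. We do so without using the formula.

\subsection{Steadiness and intermittency: definitions}

{\bf Sequences of configurations.} Let ${\bf s}_1,\dots,{\bf s}_n$ be points of the ball, with indices taken modulo $n$, and let $Q_{tu}=q({\bf s}_t,{\bf s}_u)$. Averaging over the origin of time gives a correlation function and a circulant matrix,
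\begin{equation}
C(t)=\frac1n\sum_uQ_{u,u+t},\qquad \bar Q_{tu}=C(u-t).
\end{equation}
We attach three numbers to the sequence:
\begin{equation}\label{eq:three}
\Delta=C(0)-C(1),\qquad \Omega=\frac1n\sum_tC(t)^2,\qquad \mathcal I=\frac1n\Tr|Q-\bar Q| .
\end{equation}
Here $2N\Delta$ is the mean squared length of a step, and $\Omega$ is small when the sequence decorrelates. We call $\mathcal I$ the \emph{intermittency}. It vanishes exactly when the overlaps are time-translation invariant. The sequence need not be a closed loop, since the step from ${\bf s}_n$ to ${\bf s}_1$ adds at most $2/n$ to $\Delta$.

\medskip
{\bf Steady motions.} Consider a real correlation function of the form
\begin{equation}\label{eq:adm}
C(t)=q_\infty+\int_{\mathbb R}e^{i\omega t}\hat C(\omega)\,d\omega,\qquad q_\infty\ge0,\quad \hat C\ge0\ \text{integrable},\quad q:=C(0)\le1 .
\end{equation}
It is continuous and tends to the plateau $q_\infty$. Stretched exponentials, power laws and finite sums of them on different time scales are included.

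A \emph{steady motion} with correlation $C$ and energy $\epsilon$ is a family of random points ${\bf s}_N(t)$ of the ball, $t\ge0$, such that for all fixed $t,t'$ and $\eta>0$,
\begin{equation}
q\big({\bf s}_N(t),{\bf s}_N(t')\big)\to C(t-t')\ \text{ in probability},\qquad \mathbb P\big[\epsilon({\bf s}_N(t))>\epsilon+\eta\big]\to0
\end{equation}
as $N\to\infty$. The points may depend on the disorder in any way, and the clock may depend on $N$.

\section{The energy of steady motion: results}\label{sec:results}

\subsection{An inequality for all sequences}

\begin{theorem}\label{thm:main}
There is a constant $K=K(\xi)$ with the following property. For every $\eta>0$ there is $\delta=\delta(\xi,\eta)>0$ such that, for every fixed $n$, with probability tending to one as $N\to\infty$, all sequences ${\bf s}_1,\dots,{\bf s}_n$ with $\Delta\le\delta$ and $\Omega\le\delta$ satisfy
\begin{equation}\label{eq:main}
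\frac1n\sum_{t}\epsilon({\bf s}_t)\ \ge\ -\A\big(C(0)\big)-\eta-K\sqrt{\mathcal I}.
\end{equation}
\end{theorem}

On the sphere, the first term on the right is $\epsilon_{\rm alg}$. Since $\delta$ does not depend on $n$, the correlation function may contain any number of time scales.

When $\epsilon_{\rm gs}<\epsilon_{\rm alg}$, no hypothesis can be dropped. There are arbitrarily many nearly orthogonal near-ground states~\cite{HSconstr}. Listing them one after the other makes $\Omega$ and $\mathcal I$ small. Remaining in one of them makes $\Delta$ and $\mathcal I$ vanish. Waiting a long time in each of them makes $\Delta$ and $\Omega$ small.

\subsection{The threshold and the caging law}

\begin{theorem}\label{thm:steady}
For $0\le q_\infty<q\le1$, let
\begin{equation}
\epsilon_{\rm st}(q_\infty,q)=\epsilon_{\rm gs}(q_\infty)-\int_{q_\infty}^{q}\sqrt{\xi''(u)}\,du .
\end{equation}
\begin{itemize}
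\item[(i)] Every steady motion with $C(0)=q$ and plateau $q_\infty$ has energy $\epsilon\ge\epsilon_{\rm st}(q_\infty,q)$.
\item[(ii)] For every $\eta>0$ there is such a motion with energy $\epsilon_{\rm st}(q_\infty,q)+\eta$.
\item[(iii)] In the pure model there is a steady motion with $C(t)=e^{-|t|}$ and energy $\epsilon_{\rm th}$.
\end{itemize}
\end{theorem}

In particular, the infimum of the energy over steady motions on the sphere that decorrelate is $\epsilon_{\rm st}(0,1)=\epsilon_{\rm alg}$. In the pure model $\epsilon_{\rm st}(q_\infty,1)=\epsilon_{\rm th}+q_\infty^{p/2}(\epsilon_{\rm gs}-\epsilon_{\rm th})$. A steady motion on the sphere with energy $\epsilon\in(\epsilon_{\rm gs},\epsilon_{\rm th})$ is therefore caged,
\begin{equation}\label{eq:cage}
q_\infty\ \ge\ \left(\frac{\epsilon_{\rm th}-\epsilon}{\epsilon_{\rm th}-\epsilon_{\rm gs}}\right)^{2/p},
\end{equation}
and every larger plateau $q_\infty<1$ is possible.

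For the motion in (iii), the overlap between the ends of a time-ordered triplet is the product of the two intermediate overlaps. This is the memoryless relation identified in~\cite{PRR}. So in the pure model no form of memory lowers the energy of a steady motion that decorrelates. In mixed models, the construction in (ii) uses a hierarchy of well-separated time scales.

\subsection{Chains of stationary points}

For sequences of stationary points, no invariance in time is needed.

\begin{theorem}\label{thm:chain}
In the pure model, for every $\epsilon<\epsilon_{\rm th}$ there are $\delta,c>0$ with the following property. For every fixed $n$, with probability tending to one, any stationary points ${\bf s}_1,\dots,{\bf s}_n$ on the sphere with $\epsilon({\bf s}_t)\le\epsilon$ for all $t$ and $q({\bf s}_t,{\bf s}_{t+1})\ge1-\delta$ for $t<n$ satisfy
\[
\sum_{t,u}w_tw_u\,q({\bf s}_t,{\bf s}_u)^2\ge c\qquad\text{for all probability weights } w .
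\]
\end{theorem}

The points may have any index. However large $n$ is, at most $2/c$ of them have mutual overlaps below $\sqrt{c/2}$ in absolute value.

\subsection{The mechanism}

Suppose that homogeneous loops existed below threshold. We optimize one of them over its position \emph{and} over its correlation function, and obtain a contradiction in three steps.

\medskip
{\bf The optimal loop is stationary on average.} The gradient along the loop is described by a matrix $\mu$ of Lagrange multipliers. Optimality in the correlation function makes the time average of $\mu$ act essentially as a scalar lying above the edge of the Hessian spectrum. If $\mu$ were equal to its time average, the loop would consist of approximate stationary points with gapped Hessians.

\medskip
{\bf Averaging increases the number of loops.} The optimal loop could break the symmetry, for instance by visiting a periodic array of minima and saddles. However, the Kac--Rice density of locally optimal loops is exactly log-concave in $\mu$. The expected number of loops with an almost symmetric $\mu$ is then bounded below.

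\medskip
{\bf Symmetric loops are too rare.} A chain of gapped stationary points can be followed by Newton's method, using little information beyond its starting point. Each independent visit below threshold then requires a new large deviation of the disorder. For a loop that decorrelates, these costs exceed the available entropy.

\medskip
Several ingredients have precedents. That translation invariance can close the gap between a static and an algorithmic threshold is the lesson of spatial coupling in coding theory~\cite{KRU}. State following in the presence of Hessian outliers is used in~\cite{SellkeD}. Lemma~\ref{lem:cost} is a large-deviation form of the bound for iterative algorithms~\cite{AMS,HS}, and is proved by Bolthausen's conditioning~\cite{Bolthausen}. Log-concavity enters the study of non-convex vector spin glasses, in another form, in~\cite{CHI}. The plateau is handled by Subag's uniform concentration~\cite{SubagFE}, and the constructions adapt his Hessian descent~\cite{Subag}.

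\section{Consequences for activated dynamics}\label{sec:Dynamics}\label{sec:dyn}

{\bf Driven and aging states.} Theorem~\ref{thm:steady} does not refer to an equation of motion. It applies to sheared or active systems whose overlap is self-averaging and of the form \eqref{eq:adm}. It also applies to an aging regime whose overlap takes this form after a reparametrization of time, even on exponential time scales. At positive temperature, fast vibrations make the overlap jump from $1$ to some $q<1$ at $t=0^+$. The theorem then applies to the magnetizations obtained by averaging over many closely spaced times, for which $C(0)=q$.

\medskip
{\bf Relaxation below threshold is intermittent.} Observe any trajectory on the sphere at $n$ times, in such a way that $\Delta,\Omega\le\delta$. If its mean energy is at most $\epsilon_{\rm alg}-2\eta$, Theorem~\ref{thm:main} gives $\mathcal I\ge(\eta/K)^2$. The overlaps must then deviate from their time average by an amount that does not vanish with $N$ or with $n$. Trap models assume that relaxation is irregular in this sense. Here the irregularity is forced by the landscape.

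\medskip
{\bf Avalanches of short jumps.} Clustering~\cite{PRR} shows that a deep minimum can make the following jumps shorter than typical ones. One might expect such facilitation to sustain itself over many steps. Theorem~\ref{thm:chain} excludes this for sufficiently short jumps in the pure model. To reach many nearly orthogonal regions while staying at energies below a given $\epsilon<\epsilon_{\rm th}$, a chain of stationary points of fixed length must include a jump of overlap smaller than $1-\delta$.

\section{Conclusions}\label{sec:concl}

We have found the optimal energy of steady motion in spherical spin glasses, as a function of the long-time overlap. For motions that decorrelate it is the algorithmic threshold, whatever their memory and time scale.

Our results do not settle the barrier problem. Theorem~\ref{thm:main} bounds the mean energy in terms of the intermittency, and gives no information on the highest point of a strongly intermittent path. In particular, we have not proved that a path between two typical minima of the pure model must reach $\epsilon_{\rm th}$. The proof shows what is missing: averaging over time translations is available only when these preserve the overlaps.

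\appendix

\section{Notation and regularity of the landscape}\label{app:reg}

We use the rescaled field $h(x)=-\epsilon(\sqrt N x)$, whose covariance is $\xi(x\cdot y)/N$. Low energies correspond to large $h$. For an $N\times n$ matrix $X$ with columns $x_t$, we set $H(X)=\sum_th(x_t)$ and write $|X|$ for the Frobenius norm. The edge of the Hessian spectrum is
\[
\Lambda(q)=2\sqrt{\xi''(q)}=2\A'(q),
\]
which is nondecreasing on $[0,1]$. Constants never depend on $N$, and $o(1)$ refers to $N\to\infty$.

Besides Gaussian concentration, we use three known facts.

\begin{itemize}
\item[(R1)] There is $K=K(\xi)\ge1$ such that the set $\G$ of fields with $\|\nabla^jh(y)\|_{\rm op}\le K$ for all $0\le j\le3$ and $|y|\le2$ has probability $1-o(1)$ (\cite{BSZ}, Cor.~59, after rescaling). By concentration we may also assume $\E\sup_{|y|\le2}|\nabla h(y)|\le K$. The set $\G$ is convex and invariant under rotations.
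\item[(R2)] For each $\eta>0$ there is $c>0$ such that, with probability $1-o(1)$, for all $|y|\le1$ the matrix $\nabla^2h(y)$ has at least $cN$ eigenvalues above $\Lambda(|y|^2)-\eta$ (\cite{Subag}, Lemma~3).
\item[(R3)] For positive semidefinite matrices, $|Q^{1/2}-Q'^{1/2}|^2\le\Tr|Q-Q'|$~\cite{PS}.
\end{itemize}

If $X^TX=Q$, write $X=OQ^{1/2}$ with $O$ an isometry and set $X'=OQ'^{1/2}$. Then $X'^TX'=Q'$. If both matrices have diagonal entries at most $1$, (R3) gives on $\G$
\begin{equation}\label{eq:move}
\tfrac1n|H(X)-H(X')|\le K\big(\tfrac1n\Tr|Q-Q'|\big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:index}
For $\kappa>0$, let $\G_\kappa\subset\G$ be the set of fields such that, for all $|y|\le1$, at most $\sqrt N$ eigenvalues of $\nabla^2h(y)$ exceed $\Lambda(|y|^2)+\kappa/2$. Then $\mathbb P(\G\setminus\G_\kappa)\le e^{-cN^{3/2}}$ for some $c>0$ and large $N$.
\end{lemma}

\begin{proof}
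For fixed $y$, the restriction of $\nabla^2h(y)$ to $y^\perp$ is a GOE matrix with spectral edge $\Lambda=\Lambda(|y|^2)$. Consider its Frobenius distance to the set $\{\lambda_{\max}\le\Lambda+\kappa/8\}$. This distance has median zero, and is an $O(N^{-1/2})$-Lipschitz function of standard Gaussians. If $\sqrt N-1$ eigenvalues exceed $\Lambda+\kappa/4$, it is at least $\kappa(\sqrt N-1)^{1/2}/8$, which has probability at most $e^{-c'N^{3/2}}$. Restoring the direction $y$ adds at most one such eigenvalue. A union bound over a net of fixed small mesh, with $e^{O(N)}$ points, concludes the proof, because $\nabla^2h$ is Lipschitz on $\G$ and $\Lambda$ is uniformly continuous.
\end{proof}

\section{Following a chain of stationary points}\label{app:follow}

\subsection{The energy of points computed from a few vectors}

Write $h(y)=\langle G,\Phi(y)\rangle$ with $\Phi(y)=\bigoplus_pc_py^{\otimes p}$. Here $G$ is a centered Gaussian vector with covariance $\mathrm{Id}/N$ in the direct sum of the spaces of symmetric $p$-tensors with $c_p\neq0$. Given a subspace $W_0\subset\mathbb R^N$, define
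\[
W_{j+1}=W_j+\mathrm{span}\{\nabla h(y):y\in W_j\}.
\]
The dimension of $W_j$ is bounded in terms of $\xi$, $j$ and $\dim W_0$. Differentiation shows that $\nabla^2h(y)v\in W_{j+1}$ for $y,v\in W_j$.

\begin{lemma}\label{lem:cost}
Fix $d$ and $J$, and let $W_0$ be independent of $h$, of dimension at most $d$. There is a random tensor $T$ with $\E\, e^{N|T|^2/4}=O(1)$ such that
\[
h(y)\le\A(|y|^2)+\langle T,\Phi(y)\rangle\qquad\text{for all }y\in W_J,\ |y|\le1 .
\]
\end{lemma}

\begin{proof}
Let $P_j$ project on $W_j$, with $W_{-1}=0$, and let $E_j=W_j\ominus W_{j-1}$. Let $\mathbb D_j$ be the span of the symmetrized products with at most one factor outside $W_j$. The projection of $G$ on $\mathbb D_j$ determines $\nabla h$ on $W_j$, and hence $W_{j+1}$. By induction, given $W_0$ and the projection on $\mathbb D_{j-1}$, the projection of $G$ on $\mathbb D_j\ominus\mathbb D_{j-1}$ is a centered Gaussian vector with covariance $\mathrm{Id}/N$. It has two orthogonal parts.
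\begin{itemize}
\item The part $\tau_j$ has all its factors in $W_j$, at least two of them in $E_j$. It lives in a space of bounded dimension.
\item The part $R_j$ has one factor in $W_j^\perp$ and the others in $W_j$, at least one of them in $E_j$. We view it isometrically as a Gaussian matrix with values in $W_j^\perp$ and a bounded number of columns. By the definition of $W_{j+1}$, its range lies in $E_{j+1}$.
\end{itemize}
Set $\Phi'(y)=\bigoplus_p\sqrt p\,c_py^{\otimes(p-1)}$, $\phi_j=\Phi'(P_jy)-\Phi'(P_{j-1}y)$ and $q_j=|P_jy|^2$. Then $|\phi_j|^2=\xi'(q_j)-\xi'(q_{j-1})$, and for $y\in W_J$,
\[
h(y)=\sum_{j\le J}\langle\tau_j,\Phi(y)\rangle+\sum_{j<J}(y-P_jy)\cdot R_j\phi_j .
\]
Let $R_j^\circ$ be $R_j$ with its singular values truncated at $1$, and let $T=\sum_j(\tau_j+R_j-R_j^\circ)$. Since $R_j^\circ$ also has its range in $E_{j+1}$,
\[
h(y)-\langle T,\Phi(y)\rangle\le\sum_{j<J}\sqrt{q_{j+1}-q_j}\,\sqrt{\xi'(q_j)-\xi'(q_{j-1})}.
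\]
Terms with $q_j=0$ vanish. For the others, set $a=\sqrt{\xi''(q_j)}$. As $\xi''$ is nondecreasing, the $j$-th term is at most
\[
\frac a2(q_{j+1}-q_j)+\frac1{2a}\int_{q_{j-1}}^{q_j}\xi''(u)\,du\ \le\ \frac12\big[\A(q_{j+1})-\A(q_{j-1})\big].
\]
The sum is therefore at most $\A(|y|^2)$.

Finally, $|T|^2=\sum_jD_j^2$, where $D_j$ is the distance of $(\tau_j,R_j)$ to the set $\{\tau=0,\ \|R\|_{\rm op}\le1\}$. Given the previous steps, $D_j$ is a $1$-Lipschitz function of a Gaussian vector with covariance $\mathrm{Id}/N$. Its mean is $O(N^{-1/2})$, because the singular values of $R_j$ are $1+O(N^{-1/2})$. Gaussian concentration bounds the conditional expectation of $e^{ND_j^2/4}$ by a constant, and we multiply these bounds.
\end{proof}

We use the lemma as follows. Let $h\in\G$, and let $x_1,\dots,x_n$ satisfy $|x_t|^2\le q\le1$ and lie within distance $\rho$ of $W_J$. Apply the lemma to their projections on $W_J$. Projection does not increase the Frobenius norm of $\sum_tw_tx_tx_t^T$, and $|\xi(r)|\le\xi(1)r^2$ on $[-1,1]$. Hence, for all probability weights $w$,
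\begin{equation}\label{eq:cost}
\sum_tw_th(x_t)\le\A(q)+K\rho+|T|\Big[\xi(1)\sum_{t,u}w_tw_u(x_t\cdot x_u)^2\Big]^{1/2}.
\end{equation}

\subsection{Newton's method with noisy hints}

Fix $\kappa>0$ and $0<\rho\le\kappa/(8K)$, and set $\zeta=\kappa\rho/12$. Fix also $n$, $q\le1$, a number $\mu_{\max}$, and an $n\times n$ orthogonal projector $\Pi$ of rank $m$ with constant diagonal. We call $X$ \emph{trackable}, with multipliers $(\mu_t)$, if $|x_t|^2=q$ for all $t$, $|x_{t+1}-x_t|\le\rho$ for $t<n$, and
\begin{equation}\label{eq:trackable}
\nabla h(x_t)=\mu_tx_t+f_t+r_t,\qquad \Lambda(q)+2\kappa\le\mu_t\le\mu_{\max},\qquad |r_t|\le\zeta,
\end{equation}
where the matrix $f$ with columns $f_t$ satisfies $f=f\Pi$ and $|f|^2\le4K^2n$.

\begin{lemma}\label{lem:track}
There are a Gaussian measure $\nu$ on lists $Z$ of $2n+1$ vectors, an integer $J$ independent of $N$, and points $y_t$ determined by $h$, $Z$ and $(\mu_t)$, with the following properties. With $W_0=\mathrm{span}\,Z$, one has $y_t\in W_J$ and $|y_t|^2\le q$. For large $N$, every $h\in\G_\kappa$ and every trackable $X$,
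\[
\nu\big(|y_t-x_t|\le\rho\ \text{for all }t\big)\ge\tfrac12e^{-NK_1(1+m)},
\]
where $K_1$ depends only on $\xi,\kappa,\rho$.
\end{lemma}

\begin{proof}
Let $g_0,\dots,g_n$ and the columns of an $N\times n$ matrix $\Gamma$ be independent Gaussian vectors with covariance $\mathrm{Id}/N$. Let $\nu_X$ be the law of the hints
\[
z_0=x_1+\tfrac\rho2g_0,\qquad z_t=x_t+\sqrt n\,g_t\quad(1\le t\le n),\qquad \tilde f=f+\zeta\sqrt{n/m}\;\Gamma\Pi,
\]
with $\tilde f=0$ if $m=0$. Let $\nu$ be their law when $X$ and $f$ are replaced by zero. The two measures differ by a shift whose squared Cameron--Martin norm is at most $N(4/\rho^2+1+4K^2m/\zeta^2)$. So $d\nu_X/d\nu\le e^{NK_1(1+m)}$ with $\nu_X$-probability $1-o(1)$, for a suitable $K_1$. It remains to track $X$ with $\nu_X$-probability $1-o(1)$, uniformly in $h$ and $X$.

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ below $\Lambda(q)+\kappa/2$ and to $1$ above $\Lambda(q)+\kappa$. Set $\psi_t(s)=(1-\chi(s))/(\mu_t-s)$, extended by zero where $\chi=1$. Then $|\psi_t|\le1/\kappa$. Let $\pi$ be the radial projection on the ball of radius $\sqrt q$. Define $y_0=\pi(z_0)$ and, with $y=y_{t-1}$ and $A=\nabla^2h(y)$,
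\[
y_t=\pi\Big(y+\tilde\chi(A)(z_t-y)+\tilde\psi_t(A)\big(\nabla h(y)-\mu_ty-\tilde f_t\big)\Big).
\]
Here $\tilde\chi$ and $\tilde\psi_t$ are polynomials approximating $\chi$ and $\psi_t$ uniformly on $[-K,K]$. Their degrees can be bounded independently of $N$ and of $(\mu_t)$, so $y_t\in W_J$ for a fixed $J$.

With probability $1-o(1)$ we have $|y_0-x_1|\le\rho$, and $|\tilde f_t-f_t|\le2\zeta$ and $|g_t|\le2$ for all $t$. Suppose that $e=x_t-y$ satisfies $|e|\le2\rho$. Taylor's formula and \eqref{eq:trackable} give
\[
\nabla h(y)-\mu_ty-\tilde f_t=(\mu_t-A)e+e',\qquad |e'|\le2K\rho^2+3\zeta\le\kappa\rho/2 .
\]
With the exact functions $\chi$ and $\psi_t$, the argument of $\pi$ would be
\[
x_t+\sqrt n\,\chi(A)g_t+\psi_t(A)e' .
\]
The last term has norm at most $\rho/2$. The matrix $\chi(A)$ has rank at most $\sqrt N$ and is independent of $g_t$, so $|\chi(A)g_t|=o(1)$ with probability $1-o(1)$. The polynomials act on vectors of bounded norm, and we take them accurate enough to add an error of at most $\rho/4$. Since $\pi$ is a contraction that fixes $x_t$, we get $|y_t-x_t|\le\rho$. Then $|x_{t+1}-y_t|\le2\rho$, and the induction continues.
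\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}}

Take $\kappa=p(\epsilon_{\rm th}-\epsilon)/2$, $\rho=\kappa/(8pK)$ and $\delta=\rho^2/2$. At a stationary point on the unit sphere, $\nabla h(x)=p\,h(x)\,x$. Also $\Lambda(1)=p\A(1)$, and the points of the chain have $h(x_t)\ge\A(1)+2\kappa/p$. For $h\in\G_\kappa$ the chain is therefore trackable, with $q=1$, $m=0$, $r_t=0$ and $\mu_{\max}=pK$.

Suppose that it violates the conclusion. Whenever it is tracked, \eqref{eq:cost} gives $|T|^2\ge u:=\kappa^2/(p^2\xi(1)c)$. The tensor $T$ depends only on $h$ and $Z$. By Lemma~\ref{lem:track}, such an $h$ has $\nu(|T|^2\ge u)\ge\frac12e^{-NK_1}$. By Markov's inequality and Lemma~\ref{lem:cost}, the set of such $h$ has probability $O(e^{NK_1-Nu/4})$. This tends to zero if $c$ is small enough, and the choice of $c$ does not depend on $n$. \qed

\section{The energy of homogeneous loops}\label{app:loop}

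In this Appendix $Q$ is an $n\times n$ positive semidefinite circulant matrix with diagonal $q\le1$. Let $a_k$, $k\in\mathbb Z_n$, be the eigenvalues of $Q/n$ in the Fourier basis, and let $\ell_k=1-\cos(2\pi k/n)$. The quantities in \eqref{eq:three} are
\[
q=\sum_ka_k,\qquad\Delta=\sum_ka_k\ell_k,\qquad\Omega=\sum_ka_k^2 .
\]
Set $M_Q=\{X:X^TX=Q\}$ and $V(Q)=\limsup_N\E\max_{M_Q}H/n$. By (R1) and (R3), $V$ is continuous for each $n$. It is bounded by $K$.

\begin{proposition}\label{prop:loop}
For every $\eta>0$ there is $\delta>0$ such that $V(Q)\le\A(q)+\eta$ for all $n$ and all such $Q$ with $\Delta,\Omega\le\delta$.
\end{proposition}

Assume that this fails for some $\eta$. Set $\kappa=\eta/2$ and $\rho=\kappa/(8K)$, and take $\zeta$ and $K_1$ from Lemma~\ref{lem:track}. Fix $\theta\in(0,1)$ so small that
\begin{equation}\label{eq:theta}
\theta\le\kappa/4,\qquad\sqrt{8\theta}\le\rho,\qquad\sqrt{30K\theta}\le\zeta/3,\qquad260\,\theta K_1<\frac{\kappa^2}{64\,\xi(1)} .
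\end{equation}

\subsection{Choice of an optimal loop}

Define
\[
\Psi_\lambda(Q)=\A(q)+\kappa q+\lambda(\Delta+\Omega),\qquad v(\lambda)=\sup_{n,Q}\,[V(Q)-\Psi_\lambda(Q)].
\]
The function $v$ is finite and nonincreasing, and our assumption gives $v(\lambda)\ge\kappa$ for every $\lambda$. It therefore has a limit, and we can fix $\lambda\ge1$ with $v(\lambda/2)-v(\lambda)\le\theta$. We then fix an $n$ for which the supremum over $Q$ is at least $v(\lambda)-\theta/2$.

We add a weak random field. Let $\sigma=\theta/(4\lambda)$, and let $b$ be an $N\times n$ matrix with independent Gaussian columns of covariance $\sigma^2\mathrm{Id}/N$, independent of $h$. Define $V^\sigma$ like $V$, with $H$ replaced by $H_b(X)=H(X)+\Tr(b^TX)$. Then $|V^\sigma-V|\le\sigma$. From now on, $Q$ is a maximizer of the continuous function $V^\sigma-\Psi_\lambda$ at this $n$, and $N$ runs along a subsequence realizing the $\limsup$ in $V^\sigma(Q)$.

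We have $V(Q)-\Psi_\lambda(Q)\ge v(\lambda)-\theta$. Comparing with $V(Q)-\Psi_{\lambda/2}(Q)\le v(\lambda/2)$ gives
\begin{equation}\label{eq:small}
\lambda(\Delta+\Omega)\le4\theta .
\end{equation}
Let $X$ maximize $H_b$ on $M_Q$. By concentration, with probability $1-o(1)$,
\begin{equation}\label{eq:energy}
H(X)/n\ge V(Q)-2\sigma-o(1)\ge\A(q)+\kappa/2 .
\end{equation}

The matrix $Q$ is positive definite. Otherwise, let $e_1$ (or $e_1,e_2$) be a real orthonormal basis for a pair of Fourier modes $\pm k$ with $a_k=0$. Then $Xe_i=0$, so $X$ is independent of the vectors $be_i$. Orthonormalize these vectors against the columns of $X$ and of $\nabla H(X)$, obtaining unit vectors $u_i$ with $u_i\cdot be_i=\sigma+o(1)$. For small $s>0$, the matrix $X+s\sum_iu_ie_i^T$ has the circulant Gram matrix $Q+s^2\sum_ie_ie_i^T$, and increases $H_b$ by at least $\sigma s-O(s^2)-o(1)$. Rescaling it to restore the diagonal $q$ costs $O(s^2)$, and $\Psi_\lambda$ changes by $O(s^2)$. This contradicts the maximality of $Q$.

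\subsection{The time-averaged Lagrange multiplier}

Since $Q$ is positive definite, $M_Q$ is a smooth manifold. Its normal space at $X$ is $\{X\mu:\mu=\mu^T\}$, so the maximizer satisfies
\begin{equation}\label{eq:lagr}
\nabla H(X)+b=X\mu
\end{equation}
for a symmetric $n\times n$ matrix $\mu$. With probability $1-o(1)$, $|\mu|$ is bounded by a constant. Let $\bar\mu$ be the average of $\mu$ over cyclic shifts. Passing to a further subsequence, $\bar\mu$ converges in law. Fix a point $\mu^*$ in the support of the limit, with eigenvalues $\mu^*_k$.

Let $B$ be a symmetric circulant matrix with eigenvalues $B_k$ and $\sum_ka_kB_k<0$. For small $s>0$, the Gram matrix $Q_s$ of $X(1+sB)$ is circulant with diagonal at most $1$. Moreover
\[
\tfrac1n\big[H_b(X(1+sB))-H_b(X)\big]=\tfrac sn\Tr(BQ\bar\mu)+O(s^2),
\]
because $BQ$ is invariant under shifts. By concentration and the maximality of $Q$, the left side is at most $\Psi_\lambda(Q_s)-\Psi_\lambda(Q)+o(1)$ with probability $1-o(1)$. Letting $N\to\infty$ and then $s\to0$, we obtain
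\[
\sum_ka_kB_k\big[\mu_k^*-\Lambda(q)-2\kappa-2\lambda\ell_k-4\lambda a_k\big]\le0 .
\]
This holds for all such $B$, and all $a_k$ are positive. The bracket is therefore a nonnegative constant:
\begin{equation}\label{eq:mustar}
\mu^*_k=\mu_0+2\lambda\ell_k+4\lambda a_k,\qquad\mu_0\ge\Lambda(q)+2\kappa .
\end{equation}

We now show that the last two terms are harmless. The functions $|X\mu|^2=\Tr(\mu Q\mu)$ and $\sum_t|(X\mu)_{t+1}-(X\mu)_t|^2$ depend on $X$ only through $Q$. They are convex in $\mu$ and invariant under shifts, so they do not increase when $\mu$ is replaced by $\bar\mu$. Using \eqref{eq:lagr}, (R1) and $|x_{t+1}-x_t|^2=2\Delta$, we get
\[
\sum_ka_k(\mu_k^*)^2\le4K^2,\qquad\sum_ka_k\ell_k(\mu_k^*)^2\le2K^2\Delta+4\sigma^2 .
\]
Put $d_k=2\lambda\ell_k$, so that $0\le d_k\le\mu_k^*$. By \eqref{eq:small}, $\sum_ka_kd_k\le8\theta$ and $\sum_ka_kd_k^3\le24K^2\theta$. The Cauchy--Schwarz inequality gives $\sum_ka_kd_k^2\le14K\theta$.

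Let $\Pi$ project on the modes with $4\lambda a_k\ge\sqrt\theta$. It is circulant, and its rank satisfies $m\le16\lambda^2\Omega/\theta$. By \eqref{eq:small},
\begin{equation}\label{eq:rank}
(1+m)\Omega\le260\,\theta .
\end{equation}
For \emph{every} $X\in M_Q$ we can now write
\begin{equation}\label{eq:split}
X\mu^*=\mu_0X+f+r,\qquad f=\tfrac{4\lambda}nXQ\Pi,\qquad|f|^2\le4K^2n,\qquad|r_t|^2\le30K\theta .
\end{equation}
The last bound holds for each $t$: the matrix $r^Tr$ is circulant, with diagonal at most $\sum_ka_k(d_k+\sqrt\theta)^2$.

\subsection{Log-concavity of the Kac--Rice density}

For $X\in M_Q$ and $\mu$ symmetric, let $\mathcal J$ be the quadratic form
\[
\mathcal J[Y]=\Tr(Y\mu Y^T)-\sum_ty_t\cdot\nabla^2h(x_t)\,y_t
\]
on the tangent space of $M_Q$ at $X$. When \eqref{eq:lagr} holds, $-\mathcal J$ is the Riemannian Hessian of $H_b$. We call a solution $(X,\mu)$ of \eqref{eq:lagr} \emph{good} if
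\begin{equation}\label{eq:good}
h\in\G,\qquad\mathcal J\succeq N^{-2},\qquad H(X)/n\ge\A(q)+\kappa/2,\qquad\max_t|(X\mu-\nabla H(X))_t|\le2\sigma .
\end{equation}

The global maximizer is good with probability $1-o(1)$. By \eqref{eq:energy}, only the condition on $\mathcal J$ needs a proof. Given $h$, the function $F(b)=\max_{M_Q}H_b$ is convex and Lipschitz. For almost every $b$ the maximizer is unique, since $F$ is differentiable, and nondegenerate, by Sard's theorem. Near such a $b$, $F$ is smooth, with gradient $X$ and Laplacian $\Tr\mathcal J^{-1}$. The distributional Laplacian of a convex function dominates its pointwise Laplacian. Gaussian integration by parts then gives
\[
\E\Tr\mathcal J^{-1}\le\frac N{\sigma^2}\,\E\Tr(b^TX)\le\frac{nN}\sigma ,
\]
and Markov's inequality proves the claim.

Consider the map $(X,\mu)\mapsto X\mu-\nabla H(X)$. Its differential is block triangular with respect to the tangent and normal spaces. Its Jacobian is $c_Q|\det\mathcal J|$, where $c_Q$ depends only on $Q$. By the area formula, the expected number of good solutions with $\mu$ in a Borel set $\mathcal B$ is $\int_{\mathcal B}\mathcal K(\mu)\,d\mu$, with
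\begin{equation}
\mathcal K(\mu)=c_Q\,\mathrm{Vol}(M_Q)\;\E_h\Big[\mathbf 1_{\eqref{eq:good}}\;\det\mathcal J\;\varphi\big(X\mu-\nabla H(X)\big)\Big].
\end{equation}
Here $\varphi$ is the Gaussian density of $b$. The point $X\in M_Q$ is arbitrary, because rotations act transitively on $M_Q$ and preserve the law of $h$.

For fixed $X$, the quantities $\mathcal J$, $H(X)$ and $X\mu-\nabla H(X)$ are linear in $(h,\mu)$. The conditions \eqref{eq:good} thus define a convex set, on which $\det\mathcal J$ is log-concave. The densities of $b$ and of $h$ are log-concave as well. Pr\'ekopa's theorem~\cite{Prekopa} states that marginals of log-concave functions are log-concave. Hence $\mathcal K$ is log-concave. It is also invariant under cyclic shifts of $\mu$, because $Q$ is circulant. It follows that
\begin{equation}\label{eq:symm}
\mathcal K\big((1-s)\bar\mu+s\mu\big)\ge\mathcal K(\mu),\qquad0\le s\le1 .
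\end{equation}

Fix $\alpha=\min\{\kappa/8,\ \zeta/(3\sqrt n)\}$, and let $\mathcal N$ be the number of good solutions with $|\mu-\mu^*|\le\alpha$. By the choice of $\mu^*$, there is $R$ such that the integral of $\mathcal K$ over $\{|\mu|\le R,\ |\bar\mu-\mu^*|\le\alpha/2\}$ stays bounded away from zero. For a small fixed $s>0$, the linear map $\mu\mapsto(1-s)\bar\mu+s\mu$ sends this set into $\{|\mu-\mu^*|\le\alpha\}$. Its determinant is at least $s^{n^2}$. By \eqref{eq:symm}, along our subsequence,
\begin{equation}\label{eq:lower}
\liminf_N\E\,\mathcal N>0 .
\end{equation}

\subsection{The number of almost symmetric loops}

We contradict \eqref{eq:lower}. Let $(X,\mu)$ and $(X',\mu')$ be distinct solutions counted by $\mathcal N$, and let $D=X'-X$. Since the two Gram matrices agree,
\begin{equation}\label{eq:gram}
X'^TD+D^TX'=D^TD=-X^TD-D^TX .
\end{equation}
Subtracting the two equations \eqref{eq:lagr} gives
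\begin{equation}\label{eq:diff}
D\mu+X'(\mu'-\mu)=\nabla H(X')-\nabla H(X).
\end{equation}

{\bf The solutions are separated.} From $\mu=Q^{-1}X^T(\nabla H(X)+b)$ we get $\mu'-\mu=O(|D|)$. By \eqref{eq:gram}, $D=D_\parallel+O(|D|^2)$, where $D_\parallel$ is its tangent component at $X$. Pair \eqref{eq:diff} with $D_\parallel$, which is orthogonal to $X(\mu'-\mu)$. This gives $\mathcal J[D_\parallel]=O(|D|^3)$, and therefore $|D|\ge cN^{-2}$ for a constant $c>0$. In particular $\mathcal N\le e^{O(N\log N)}$. By Lemma~\ref{lem:index}, the fields outside $\G_\kappa$ contribute $o(1)$ to $\E\mathcal N$.

\medskip
{\bf Few solutions follow the same track.} Let $h\in\G_\kappa$. Suppose that $x_t$ and $x'_t$ are within $\rho$ of a point $y_t$ with $|y_t|^2\le q$, for every $t$. Let $P$ project each column $t$ on the eigenvectors of $\nabla^2h(y_t)$ with eigenvalue above $\Lambda(q)+\kappa/2$. Its rank is at most $n\sqrt N$.

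Pair \eqref{eq:diff} with $D$. By \eqref{eq:mustar} and \eqref{eq:gram}, the left side is at least $(\Lambda(q)+2\kappa-2\alpha)|D|^2$. The right side is at most $(\Lambda(q)+\kappa/2+K\rho)|D|^2+K|PD|^2$. Hence $\kappa|D|^2\le K|PD|^2$. The points $PX$ are thus separated by a constant times $N^{-2}$, in a bounded subset of a space of dimension at most $n\sqrt N$. So at most $e^{o(N)}$ solutions lie within $\rho$ of a given track $(y_t)$.

\medskip
{\bf Tracks are unlikely.} Every solution counted by $\mathcal N$ is trackable, with $\mu_t=\mu_0$. Indeed, its steps have length $\sqrt{2\Delta}\le\rho$, and by \eqref{eq:lagr} and \eqref{eq:split},
\[
\nabla H(X)=\mu_0X+f+\big[r+X(\mu-\mu^*)-b\big].
\]
Each of the three terms in the bracket has columns of norm at most $\zeta/3$. This follows from \eqref{eq:theta}, from the choice of $\alpha$, and from \eqref{eq:good}.

The track in Lemma~\ref{lem:track} depends only on $h$ and $Z$, so it is the same for all these solutions. If it follows one of them, then \eqref{eq:cost} with uniform weights and \eqref{eq:good} give
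\[
|T|^2\ge u:=\frac{\kappa^2}{16\,\xi(1)\,\Omega}.
\]
Summing the bound of Lemma~\ref{lem:track} over the solutions, we obtain for $h\in\G_\kappa$
\[
\mathcal N\le2e^{NK_1(1+m)}\,e^{o(N)}\,\nu\big(|T|^2\ge u\big).
\]
Under $\nu$ the hints are independent of $h$, so Lemma~\ref{lem:cost} applies:
\[
\E\,\mathcal N\le\exp\Big\{\frac N\Omega\Big[K_1(1+m)\Omega-\frac{\kappa^2}{64\,\xi(1)}\Big]+o(N)\Big\}+o(1).
\]
The square bracket is negative by \eqref{eq:theta} and \eqref{eq:rank}. This contradicts \eqref{eq:lower} and proves Proposition~\ref{prop:loop}. \qed

\section{From loops to sequences and steady motions}\label{app:reduce}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\delta$ from Proposition~\ref{prop:loop} with $\eta/3$ in place of $\eta$. For fixed $n$, the circulant matrices with $q\le1$ and $\Delta,\Omega\le\delta$ form a compact set. Apply the proposition and Gaussian concentration on a sufficiently fine finite net of this set, and extend to the whole set by \eqref{eq:move} and the continuity of $\A$. With probability $1-o(1)$ we get $\max_{M_{\bar Q}}H/n\le\A(C(0))+\eta$ for all $\bar Q$ in the set. Applying \eqref{eq:move} to the overlap matrix of the sequence and to its cyclic average gives \eqref{eq:main}. \qed

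\subsection{Proof of Theorem~\ref{thm:steady}(i)}

For $u\perp x$ and $|x|^2=q_\infty$, set
\[
h_x(u)=h(x+u)-h(x)-\nabla h(x)\cdot u .
\]
For fixed $x$, this is a Gaussian field on $x^\perp$ with covariance $\tilde\xi(u\cdot u')/N$, where $\tilde\xi(r)=\xi(q_\infty+r)-\xi(q_\infty)-\xi'(q_\infty)r$. It is a model of the same class, whose function $\A$ takes the value $\A(q)-\A(q_\infty)$ at $q-q_\infty$. Fix $\eta\in(0,1)$, and let $\delta$ be given by Proposition~\ref{prop:loop} for $\tilde\xi$.

Choose $\tau>0$ with $C(0)-C(\tau)\le\delta/2$. Let $S$ be the $n\times n$ Toeplitz matrix with entries $C(\tau(t-u))-q_\infty$, and let $\bar S$ be its cyclic average. As $n\to\infty$,
\begin{equation}\label{eq:toep}
\Delta(\bar S)\to C(0)-C(\tau),\qquad\Omega(\bar S)\to0,\qquad\tfrac1n\Tr|S-\bar S|\to0 .
\end{equation}
The first limit is immediate, and the second follows from the Riemann--Lebesgue lemma. For the third, $S$ is the Toeplitz matrix of an integrable function on the circle, obtained by folding $\hat C$. The normalized trace norms of a Toeplitz matrix and of its cyclic average are bounded by the $L^1$ norm of this function. It is therefore enough to consider trigonometric polynomials. For these, $|S-\bar S|=O(1)$ and so $\Tr|S-\bar S|=O(\sqrt n)$.

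Fix $n$ large and sample the motion at the times $\tau,2\tau,\dots,n\tau$. By \eqref{eq:move} and \eqref{eq:toep}, we can change the mean of $h$ by at most $\eta$ and assume that the Gram matrix has entries $q_\infty+\bar S_{tu}$. The points can then be written as $x+u_t$, where $|x|^2=q_\infty$, $u_t\perp x$, and the $u_t$ have Gram matrix $\bar S$. The mean of the $u_t$ has norm at most $\Omega(\bar S)^{1/4}$. Therefore
\[
\frac1n\sum_th(x+u_t)\le h(x)+K\,\Omega(\bar S)^{1/4}+Y(x),\qquad Y(x)=\max_{(u_t)}\frac1n\sum_th_x(u_t),
\]
where the maximum is over families in $x^\perp$ with Gram matrix $\bar S$.

For fixed $x$, Proposition~\ref{prop:loop} gives $\E Y(x)\le\A(q)-\A(q_\infty)+\eta+o(1)$. Since $|\tilde\xi(r)|\le\xi''(1)r^2/2$ for $|r|\le1-q_\infty$, the variables in the maximum have variance at most $\xi''(1)\Omega(\bar S)/(2N)$. Hence
\[
\mathbb P\big[Y(x)>\E Y(x)+\eta\big]\le\exp\Big(-\frac{N\eta^2}{\xi''(1)\,\Omega(\bar S)}\Big).
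\]
If $q_\infty=0$, then $x=0$ and this is enough. Otherwise, rotating the whole family shows that on $\G$ the function $Y$ is $4K$-Lipschitz in the direction $x/|x|$. For $n$ large, the last bound allows a union over an $\eta$-net of $(3/\eta)^N$ directions. Finally, $h(x)\le-\epsilon_{\rm gs}(q_\infty)+o(1)$ uniformly in $x$. We conclude that $-\epsilon\le-\epsilon_{\rm st}(q_\infty,q)+O(\eta)$, and let $\eta\to0$. \qed

\section{Steady motions that reach the bound}\label{app:construct}

We work on the event where (R1) and (R2) hold. By (R2), for any $|y|\le1$, every subspace of bounded codimension contains a unit vector $v$ with
\begin{equation}\label{eq:edge}
v\cdot\nabla^2h(y)\,v\ge\Lambda(|y|^2)-\eta .
\end{equation}
We build each motion at the times $i/M$, $0\le i\le M^2$, and keep it constant in between and afterwards. For fixed $M$ the construction succeeds with probability $1-o(1)$. Letting $M\to\infty$ slowly with $N$ gives a steady motion.

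\medskip
{\bf Proof of Theorem~\ref{thm:steady}(ii).} Fix integers $L$ and $R$, and set $d=(q-q_\infty)/L$ and $n_j=R^{L-j}M$. Let $x^0(i)$ be, for all $i$, a fixed maximizer of $h$ on the sphere $|x|^2=q_\infty$. For $j=1,\dots,L$ define
\[
x^j(i)=x^{j-1}(i)+\sqrt{d/n_j}\sum_{i-n_j<k\le i}v^j_k .
\]
The unit vectors $v^j_k$ are chosen one after the other, level by level. Each satisfies \eqref{eq:edge} at $y=x^{j-1}(\max\{k,0\})$. Each is also orthogonal to $x^0$, to all vectors chosen before it, to all gradients $\nabla h(x^{j-1}(i))$, and to all vectors $\nabla^2h(x^{j-1}(i))v^j_{k'}$ with $k'<k$. These are boundedly many linear conditions.

By orthogonality, $|x^j(i)|^2=q_\infty+jd$, and $x^L$ has the correlation function
\[
C(t)=q_\infty+d\sum_{j=1}^L\big(1-|t|/R^{L-j}\big)_+ ,
\]
which is of the form \eqref{eq:adm}. During $n_j$ steps, $x^{j-1}$ moves by at most $\sqrt{2/R}$. In the Taylor expansion of $h(x^j(i))$ around $x^{j-1}(i)$, the linear term and the off-diagonal quadratic terms vanish. So for every $i$,
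\[
h(x^j(i))\ge h(x^{j-1}(i))+\frac d2\Big[\Lambda\big(q_\infty+(j-1)d\big)-\eta-K\sqrt{2/R}\Big]-Kd^{3/2}.
\]
Summing over $j$ and taking $L$ and $R$ large gives $h(x^L(i))\ge-\epsilon_{\rm st}(q_\infty,q)-\eta$. \qed

\medskip
{\bf Proof of Theorem~\ref{thm:steady}(iii).} Let $1-d=e^{-2/M}$. Starting from any unit vector, set
\[
x_{i+1}=\sqrt{1-d}\;x_i+\sqrt d\;v_i ,
\]
where $v_i$ satisfies \eqref{eq:edge} at $x_i$ and is orthogonal to $\nabla h(x_i)$ and to $x_0,\dots,x_i$. Then $x_i\cdot x_k=e^{-|i-k|/M}$. The homogeneity of $h$ and Taylor's formula give
\[
h(x_{i+1})\ge(1-d)^{p/2}h(x_i)+\frac d2\big[\Lambda(1)-\eta\big]-O(d^{3/2}).
\]
The fixed point of this recursion is $\Lambda(1)/p-O(\eta+\sqrt d)$, and $\Lambda(1)/p=-\epsilon_{\rm th}$. Run the recursion for $2M^2$ steps and discard the first $M^2$. Letting $M\to\infty$ and $\eta\to0$ slowly with $N$ gives the claim. \qed

\end{document}
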